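# Approximating Optimal Experimental Design in Finite Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized methods for Bayesian experimental design in dynamical systems search for policies with high expected information gain, without a guarantee relative to the best adaptive policy. We study the best guarantee available in quasi-polynomial time for fully observed systems with finitely many states and designs and a uniform prior on $K$ parameter values. We give an algorithm whose policy is within a factor $O(\log^2K/\log\log K)$ of optimal, for every horizon and all transition probabilities. We prove that this order cannot be improved unless NP has randomized subexponential-time algorithms. The lower bound holds in models where exact inference is cheap, and it also limits what can be recovered by running additional trajectories. The upper bound extends to every prior on $K$ values, with an additive error of $1/K$.

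## 1. Introduction

An experimenter who controls the inputs of a system also controls how much its outputs reveal. Bayesian experimental design (BED; Lindley, 1956) chooses these inputs to maximize the expected information gain (EIG), which is the mutual information between an unknown parameter $\theta$ and the data. When experiments are run in sequence, the object to optimize is a policy mapping past outcomes to the next design (Huan & Marzouk, 2016; A. Foster et al., 2021).

In a dynamical system, a design also changes the state, and with it the experiments available later. Iqbal et al. (2024) developed Inside-Out SMC² to train non-myopic policies for this setting. In their experiments, myopic design does about as well as random inputs, and trained policies do much better. Such comparisons leave open how far a trained policy is from the optimum, and how close any efficient method can be guaranteed to come.

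We answer the second question for explicitly given finite models and quasi-polynomial running time. For a uniform prior on $K$ parameter values, and assuming that NP has no randomized subexponential-time algorithms, the best approximation ratio has order

$$\frac{\log^2K}{\log\log K}.$$

This ratio is much larger than $\log K$, the total information available. Indeed, we show that it is hard to distinguish a system in which one trajectory identifies $\theta$ exactly from one in which every policy learns only $O(\log\log K/\log K)$ nats per trajectory.

For the upper bound (Theorem 3), we replace the unknown system by one known reference system and solve a covering problem there. The resulting policy computes no posterior during deployment. For the lower bound (Theorem 6), we hide a branching process in the dynamics. An experimenter who can solve a satisfiability problem keeps it alive. For a formula far from satisfiable, small biases drive it to extinction while revealing almost nothing.

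## 2. Problem Statement

A *finite model* $\mathcal M$ consists of finite sets of states $\mathcal X$, designs $\Xi$ and parameters $\Theta$ with $|\Theta|=K\ge2$, a prior $p$, an initial state $x_0$, a horizon $T$, and transition probabilities $f(x'\mid x,\xi,\theta)$. All probabilities are rational and listed explicitly, $T$ is written in unary, and $|\mathcal M|$ is the length of the input. We abbreviate $f(\cdot\mid x,\xi,\theta)$ to $f_\theta$.

A stochastic policy $\pi$ observes the history $z_{0:t}=(x_{0:t},\xi_{0:t-1})$ and induces the laws

$$P_\theta(z_{0:T})=\prod_{t=0}^{T-1}\pi(\xi_t\mid z_{0:t})\,f(x_{t+1}\mid x_t,\xi_t,\theta),\qquad \bar P=\sum_\theta p(\theta)P_\theta .$$

Its expected information gain is

$$\mathcal I(\pi)=\sum_\theta p(\theta)\,\mathrm{KL}(P_\theta\,\|\,\bar P).$$

The policy factors do not depend on $\theta$. Private coins of a policy can therefore be recorded in the history or integrated out without changing the posterior.

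An *$N$-trajectory policy* runs the system $N$ times from $x_0$, with the same $\theta$, and may use all earlier observations. We write $\mathcal I_N^*$ for the largest EIG of such a policy. The problem of Iqbal et al. (2024) is the case $N=1$, which is our default.

Quasi-polynomial time means $\exp\{(\log|\mathcal M|)^{O(1)}\}$, counting both training and deployment. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences.

## 3. Sequential Bayesian Experimental Design as a Covering Problem

For distributions $g,g'$ on a finite set, let

$$H^2(g,g')=\frac12\sum\bigl(\sqrt g-\sqrt{g'}\bigr)^2,\qquad d^2(g,g')=\frac12\sum\frac{(g-g')^2}{g+g'} .$$

Both $H$ and $d$ are metrics bounded by one (Le Cam, 1986), and $H^2\le d^2\le 2H^2\le\mathrm{KL}$. The algorithm uses $d^2$ because it is rational.

Fix a *reference kernel* $f^\circ(\cdot\mid x,\xi)$ that does not depend on $\theta$. Let $Q$ be the law of the history when $\pi$ is run under $f^\circ$. Define

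$$h_\theta(x,\xi)=d^2(f_\theta,f^\circ),\qquad S_\theta=\sum_t h_\theta(x_t,\xi_t),\qquad F(\pi)=\sum_\theta p(\theta)\,\mathbb E_Q\min\{1,S_\theta\},$$

where $t$ ranges over the steps of all trajectories. The *coverage* $F$ rewards a policy for visiting places where many hypotheses differ from the reference. It involves no posterior.

We choose the reference to be a *median kernel*. For each $(x,\xi)$ separately, consider the closed $d$-balls that are centred at some $f_{\theta'}$ and contain $f_\theta$ with prior probability greater than $1/2$. Let $f^\circ$ be the centre of a smallest such ball.

**Proposition 1.** *In every finite model, the following hold.*

*(a) For the median kernel and every policy, $F(\pi)\le C\,\mathcal I(\pi)$.*

*(b) For every reference kernel, every $N$-trajectory policy and every $\varepsilon\in(0,1]$,*

$$\mathcal I(\pi)\le C\log(K/\varepsilon)\,F(\pi)+\varepsilon .$$

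*If the prior is uniform, then $\mathcal I(\pi)\le C\log K\cdot F(\pi)$.*

The proof is in Appendix A. It remains to maximize coverage in a system with known dynamics.

## 4. Checkpoint Policies

### 4.1 The Memory of the Policy

Fix an integer $B\ge2$, and set

$$k=\bigl\lceil\log_B(2\min\{K,T\})\bigr\rceil,\qquad J=B^k .$$

The policy keeps a counter $j$, initially zero. An action is a pair $a=(\xi,b)$ with $b\in\{0,1\}$, after which the counter becomes $\min\{j+b,J\}$. We call $b=1$ a *tick*.

For $1\le i<J$, let $\operatorname{ord}(i)$ be the number of trailing zeros of $i$ in base $B$. Let $i^+$ be the smallest multiple of $B^{\operatorname{ord}(i)+1}$ above $i$. When the counter first equals $i$, the current pair $(t,x_t)$ is stored as *checkpoint $i$*. It is erased when the counter reaches $i^+$. At most $B$ checkpoints of each order are held at once, so there are at most $kB$ in total.

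A *memory state* $m$ lists the time $t<T$, the state $x$, the counter $j$ and the checkpoints held. Under $f^\circ$, memory states form a Markov decision process.

The intervals $[i,i^+)$ are nested. If $i<l<i^+$, then $\operatorname{ord}(l)\le\operatorname{ord}(i)$, and hence $l^+\le i^+$. A memory state that holds checkpoint $l$ therefore determines the entire memory state at the moment $l$ was stored.

Call $m_0$ an *entry state* if it has just stored a checkpoint, say $i$. Let $A(m_0)$ be the set of memory states that hold checkpoint $i$ and show that it was stored at $m_0$. A run that visits $m_0$ stays in $A(m_0)$ until the counter reaches $i^+$ or the horizon ends. Other runs never visit $A(m_0)$.

### 4.2 The Algorithm

Let $\mu(m,a)$ range over the occupation measures of this decision process, and put $\mu(m)=\sum_a\mu(m,a)$. These are the nonnegative solutions of the linear flow equations, with unit mass at the initial memory state. We maximize $\sum_\theta p(\theta)\sum_{m,a}y_\theta(m,a)$ over $\mu$ and $y$, subject to

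$$0\le y_\theta(m,a)\le h_\theta(x,\xi)\,\mu(m,a)\,\mathbf 1\{j<J\},\tag{1}$$

$$\sum_a y_\theta(m,a)\le\sum_\xi\mu\bigl(m,(\xi,1)\bigr),\tag{2}$$

$$\sum_{m\in A(m_0)}\sum_a y_\theta(m,a)\le\mu(m_0),\tag{3}$$

for all $\theta$, $m$, $a$ and all entry states $m_0$. The variable $y_\theta$ is the credit claimed for covering $\theta$. Constraints (2) and (3) limit how often credit can be claimed for the same hypothesis.

**Algorithm 1.**

1. Compute the median kernel $f^\circ$ and the discrepancies $h_\theta$.
2. Solve the linear program.
3. Return the policy $\hat\pi(a\mid m)=\mu(m,a)/\mu(m)$, which acts arbitrarily where $\mu(m)=0$.

### 4.3 Approximation Guarantees

**Proposition 2.** *For any rational reference kernel, steps 2 and 3 return a policy with $F(\hat\pi)\ge F^*/(4k+8)$, where $F^*$ is the largest coverage of a single-trajectory policy.*

**Theorem 3 (Upper bound).** *On every finite model, Algorithm 1 runs in deterministic time $|\mathcal M|^{O(kB)}$. For all $N\ge1$ and $\varepsilon\in(0,1]$,*

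$$\mathcal I_N^*\le C\,Nk\log(K/\varepsilon)\,\mathcal I(\hat\pi)+\varepsilon .$$

*In particular, for $K\ge16$ and $B=\lceil\log K\rceil$, the running time is $|\mathcal M|^{O(\log^2K)}$ and*

$$\mathcal I_1^*\le C\,\frac{\log^2K}{\log\log K}\,\mathcal I(\hat\pi)+\frac1K .$$

*The additive terms can be dropped if the prior is uniform.*

The loss can be recovered by running more trajectories.

**Corollary 4.** *Apply Algorithm 1 to the current posterior before each of $N$ trajectories. For all $N'\ge1$ and $\varepsilon\in(0,1]$, the total EIG is at least*

$$\Bigl(1-\exp\Bigl\{-\frac{N}{CN'k\log(K/\varepsilon)}\Bigr\}\Bigr)\bigl(\mathcal I^*_{N'}-\varepsilon\bigr).$$

Thus $O(\log^2K/\log\log K)$ trajectories collect at least half of $\mathcal I_1^*-1/K$. A sequence of exchangeable experiments is the case $T=1$. There $k=1$, and the ratio for $N=N'$ is $O(\log K)$, up to the additive term. The further factor $\log K/\log\log K$ in our bounds is due to the dynamics.

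Continuous parameters can be handled with prior samples. Let $\mathcal L(\pi,L)$ denote the sequential prior contrastive estimation (sPCE) objective of A. Foster et al. (2021),

$$\mathcal L(\pi,L)=\mathbb E\log\frac{P_{\theta_0}(z_{0:T})}{\frac1{L+1}\sum_{l=0}^LP_{\theta_l}(z_{0:T})},$$

where $\theta_0,\dots,\theta_L$ are independent prior draws and $z_{0:T}\sim P_{\theta_0}$.

**Corollary 5.** *Let $\mathcal X$ and $\Xi$ be finite and $\Theta$ arbitrary. Suppose we can sample $\theta\sim p$ and obtain its transition probabilities as a rational table. For $\varepsilon\in(0,1/2)$, run step 1 on $M=\lceil C\varepsilon^{-2}T\log(|\mathcal X||\Xi|/\varepsilon)\rceil$ samples, and run steps 2 and 3 on $M$ further samples. With probability at least $1-\varepsilon$,*

$$\sup_\pi\mathcal L(\pi,L)\le C\,\lceil\log_B2T\rceil\log(L+1)\,\bigl(\mathcal I(\hat\pi)+\varepsilon\bigr)\qquad\text{for all }L\ge1 .$$

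These results are proved in Appendices B and C.

## 5. Hardness of Approximation

### 5.1 The Lower Bound

**Theorem 6 (Lower bound).** *Consider finite models with a uniform prior, $|\Xi|=7$ and $|\mathcal X|,T\le2K$. Suppose a randomized quasi-polynomial-time algorithm runs $N=N(K)$ trajectories and has EIG at least $(\mathcal I_1^*-1)/\rho$ on every such model, where $\rho=\rho(K)\ge1$.*

*(a) If $N\rho=o(\log^2K/\log\log K)$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^\delta})$ for every $\delta>0$.*

*(b) If $N\rho=O((\log K)^{2-\delta})$ for some $\delta>0$, then NP has randomized quasi-polynomial-time algorithms.*

With $N=1$, part (a) matches Theorem 3. With $\rho=2$, it matches the number of trajectories given by Corollary 4.

We reduce from the PCP theorem (Arora et al., 1998). It provides a rational $\gamma_0>0$ and, for each language in NP, a polynomial-time map to formulas with three literals per clause. Yes-instances become satisfiable formulas. No-instances become *far* formulas, in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

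**Proposition 7.** *There is an absolute constant $C_0$ with the following property. Take a formula with $n$ clauses, $n$ sufficiently large, and an integer $D$ with $\log n\le D\le n$. In time $K^{O(1)}$ one can construct a model as in Theorem 6, with $\log K\asymp D\log n$, such that*

- *if the formula is satisfiable, then $\mathcal I_1^*=\log K$;*
- *if the formula is far, then $\mathcal I_N^*\le C_0N/D$ for every $N\ge1$.*

### 5.2 The Construction

**Secrets.** Let $E$ be the set of the $3n$ occurrences of variables in clauses, and let $r=\lceil\log_23n\rceil$. A *secret* is a string in $\mathcal S=\{0,1\}^{r+2}$. Its first $r$ bits name an occurrence $e^*\in E$ through a fixed surjection. Its last two bits define a function $w:\{0,1\}\to\{\pm1\}$. Under a uniform secret, each occurrence $e$ has probability $\lambda_e\ge1/(6n)$.

**Parameters.** Let $q$ be the power of two in $[n^{10},2n^{10})$. The parameter $\theta$ is a uniformly random polynomial of degree less than $8D$ over $\mathbb F_q$, so $K=q^{8D}$. For a *seed* $\nu=(\nu_1,\nu_2)\in\mathbb F_q^2$, let $s_\nu(\theta)\in\mathcal S$ consist of the first $r+2$ coordinates of $\nu_2\,\theta(\nu_1)$ in a fixed basis over $\mathbb F_2$.

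**Biases.** Set $\gamma=\gamma_0/12$, $D_0=\lceil6/\gamma\rceil$ and

$$\beta_j=\frac{3}{\gamma\,(D+D_0-j)}\le\frac12,\qquad j=1,\dots,D.$$

**Dynamics.** A trajectory executes one call of depth 1 of a recursive program. A call of depth $j\le D$ proceeds as follows.

1. The system draws a uniform seed $\nu$. The secret of the call is $(e^*,w)=s_\nu(\theta)$.
2. For each clause, the experimenter selects one of its at most seven satisfying assignments. Let $\alpha_e\in\{0,1\}$ be the value that it gives to the variable at occurrence $e$. For each occurrence $e$ in the clause, the system draws a sign $\sigma_e$ and runs a child call with *key* $(e,\alpha_e,\sigma_e)$.
3. For each variable, the experimenter selects a value. For each occurrence $e$ of the variable, write $\alpha'_e$ for this value. The experimenter selects a sign $\sigma'_e$, and the system runs a child call with key $(e,\alpha'_e,\sigma'_e)$.

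The call of depth 1 is *active*. A child with key $(e,\alpha,\sigma)$ is active if its parent is active and the parent's secret satisfies $e^*=e$ and $w(\alpha)=\sigma$.

All signs drawn by the system are fair, with one exception. In an active call of depth $j$,

$$\mathbb P\bigl(\sigma_{e^*}=w(\alpha_{e^*})\bigr)=\frac{1-\beta_j}{2}.$$

A call of depth $D+1$ is a *leaf* and takes one step. An active leaf moves the system to an absorbing state that displays $\theta$. Any other leaf returns.

The state is the program stack. Each entry holds a seed, a program position, the current selection and the current sign. Secrets and activity are not displayed, but they are functions of the state and $\theta$, so the dynamics are Markovian given $\theta$.

A call has at most $11n$ steps of its own and $6n$ children, so $T\le(17n)^D$. For large $n$, an entry takes at most $q^3$ values, which gives $|\mathcal X|\le2K$. Since $|\mathcal S|\le24n$, we also have

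$$T\le K^{1/40},\qquad|\mathcal S|^D\le K^{1/40}.\tag{4}$$

The construction exploits a difference of scale. For a far formula, a bias $\beta$ lowers the mean number of active children by order $\beta$, but it leaks only $\beta^2$ nats. The biases grow with depth, so the large ones occur where few calls are still active. Appendices D and E give the proofs.

## 6. Related Work

Policy-based BED methods optimize an estimate of, or a bound on, the EIG over a parametric class (A. Foster et al., 2021; Ivanova et al., 2021; Iqbal et al., 2024; Phillips et al., 2026). Approximation guarantees are known for conditionally independent tests, both without adaptivity (Krause & Guestrin, 2005) and, with a dependence on the noise, with adaptivity (Chen et al., 2015). Other guarantees concern linear systems (Wagenmaker & Jamieson, 2020) or known dynamics (Gupta et al., 2017; Mutný et al., 2023). Exact reward maximization with a hidden model is PSPACE-hard (Steimle et al., 2021). We know of no earlier matching bounds for the EIG when the dynamics themselves are unknown.

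Coverage is a submodular function of the trajectory. Chekuri & Pál (2005) approximate such objectives under deterministic dynamics, and Prajapat et al. (2024) prove nearly logarithmic hardness for them. Rohwedder & Zenklusen (2026) obtain an $O(\log T)$-approximation under stochastic dynamics in quasi-polynomial time, using a linear program and compact policies. Theirs is the closest result to Proposition 2, in which the counter removes the horizon from the ratio. Our second-moment argument follows Garg et al. (2000). Saving a doubly logarithmic factor by wider branching is familiar from directed Steiner tree (Grandoni et al., 2019).

Lemma 8 below is a form of the classical Hellinger-process bounds (Jacod & Shiryaev, 2003; see also Jayram, 2009). Comparison with a reference model is central to D. Foster et al. (2021). The median rule is due to Nemirovski & Yudin (1983).

Recursive composition of a PCP gadget goes back to Halperin & Krauthgamer (2003), who proved nearly $\log^2$ hardness for group Steiner tree. In their problem, one logarithm comes from having to cover every group, a requirement that the EIG does not have. Our reduction uses parameter-dependent biases instead. Extracting many secrets from one string follows Nisan & Zuckerman (1996) and the leftover hash lemma (Impagliazzo et al., 1989).

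## 7. Discussion and Limitations

Much work on BED treats estimation of the EIG as the main computational obstacle. In the models of Theorem 6, posteriors are computable in polynomial time, and the EIG of a given policy is easy to estimate. Planning is therefore a separate obstacle, which better estimators cannot remove.

*Time complexity.* Algorithm 1 is quasi-polynomial and its constants are large. We have not implemented it, and we do not determine the best polynomial-time ratio.

*Size of the guarantee.* Since $\mathcal I_1^*\le\log K$, the single-trajectory guarantee is less than one nat for large $K$. Theorem 6 shows that this is unavoidable in the worst case, under its complexity assumption.

*Scope.* Our state and design spaces are finite, and the hard instances are combinatorial. Smooth systems such as those of Iqbal et al. (2024) may admit much better guarantees. A proof would have to use structure beyond the Markov property.

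## A. Proof of Proposition 1

**Lemma 8.** *Fix $\theta$, a reference kernel and a policy for any number of trajectories. For $R=Q$ and for $R=P_\theta$,*

$$\tfrac1{20}\,\mathbb E_R\min\{1,S_\theta\}\le H^2(P_\theta,Q)\le23\,\mathbb E_R\min\{1,S_\theta\}.$$

*Proof.* By symmetry, take $R=Q$. Write $T$ for the total number of steps and $\Delta=H^2(P_\theta,Q)$. Let $u_t=H^2(f_\theta,f^\circ)$, evaluated at $(x_t,\xi_t)$, and let $U=\sum_tu_t$. Then $U\le S_\theta\le2U$.

Let $Y_t$ be the product of $\sqrt{f_\theta/f^\circ}$ over the first $t$ transitions. Given the history and $\xi_t$, the mean of $Y_{t+1}$ is $(1-u_t)Y_t$, and the mean of $Y_{t+1}^2$ is at most $Y_t^2$. Since $\Delta=1-\mathbb EY_T$, every stopping time $\tau\le T$ satisfies

$$1-\mathbb EY_\tau=\mathbb E\sum_{t<\tau}Y_tu_t\le\Delta,\qquad\mathbb E(1-Y_\tau)^2\le2\Delta .$$

First let $\tau$ be the first time with $Y_t<1/2$, or $T$ if there is none. Then

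$$\mathbb E\min\{1,U\}\le\mathbb E\sum_{t<\tau}u_t+Q(Y_\tau<1/2)\le2\Delta+8\Delta,$$

which gives the lower bound.

Next let $\tau$ be the first $t<T$ with $Y_t>7$ or $\sum_{s\le t}u_s>1$, or $T$ if there is none. We have $y\le\frac7{36}(y-1)^2$ for $y\ge7$. Hence

$$\Delta\le1-\mathbb EY_\tau+\mathbb E[Y_\tau;\tau<T]\le7\,\mathbb E\min\{1,U\}+7\,Q(U>1)+\tfrac7{18}\Delta .$$

Rearranging gives $\Delta\le23\,\mathbb E\min\{1,U\}$. ∎

**Lemma 9.** *Fix $(x,\xi)$ and use the median kernel. If $p'$ is within $1/8$ of $p$ in total variation, then every distribution $g$ on $\mathcal X$ satisfies*

$$\sum_\theta p'(\theta)\,h_\theta(x,\xi)\le49\sum_\theta p'(\theta)\,d^2(f_\theta,g).$$

*Proof.* Let $\omega^2$ be the sum on the right. The set $G=\{\theta:d(f_\theta,g)\le2\omega\}$ has $p'$-mass at least $3/4$, and hence $p$-mass at least $5/8$. A ball of radius $4\omega$ around any member of $G$ contains $G$, so the ball defining $f^\circ$ has radius at most $4\omega$. That ball meets $G$, because both have prior mass above $1/2$. Thus $d(f^\circ,g)\le6\omega$, and Minkowski's inequality completes the proof. ∎

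**Part (a).** We work under the joint law of $\theta$ and the history. Let $p_t$ be the posterior at time $t$, and let $g_t=\sum_\theta p_t(\theta)f_\theta$ be the predictive law at $(x_t,\xi_t)$. By the chain rule,

$$\mathcal I(\pi)=\mathbb E\sum_t\sum_\theta p_t(\theta)\,\mathrm{KL}(f_\theta\|g_t)\ge\mathbb E\sum_t\sum_\theta p_t(\theta)\,d^2(f_\theta,g_t).$$

Let $\tau$ be the first time that $p_t$ is more than $1/8$ from $p$ in total variation, or $T$ if there is none. Lemma 9 gives $\mathbb E\sum_{t<\tau}h_\theta(x_t,\xi_t)\le49\,\mathcal I(\pi)$.

The process $\mathrm{KL}(p_t\|p)$ is a submartingale with terminal mean $\mathcal I(\pi)$. Pinsker's inequality therefore gives $\mathbb P(\tau<T)\le32\,\mathcal I(\pi)$. It follows that

$$\sum_\theta p(\theta)\,\mathbb E_{P_\theta}\min\{1,S_\theta\}\le81\,\mathcal I(\pi).$$

By Lemma 8, replacing $P_\theta$ with $Q$ costs a factor of at most $460$.

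**Part (b).** If $P\le cR$, then $\mathrm{KL}(P\|R)\le2(2+\log c)H^2(P,R)$ (Birgé & Massart, 1998). We apply this with $P_\theta\le\bar P/p(\theta)$. Convexity, the triangle inequality and Lemma 8 give

$$\sum_\theta p(\theta)H^2(P_\theta,\bar P)\le\sum_{\theta,\theta'}p(\theta)p(\theta')H^2(P_\theta,P_{\theta'})\le4\sum_\theta p(\theta)H^2(P_\theta,Q)\le92\,F(\pi).$$

Hypotheses with $p(\theta)\ge(\varepsilon/K)^2$ thus contribute at most $C\log(K/\varepsilon)F(\pi)$ to $\mathcal I(\pi)$. Each remaining hypothesis contributes at most $p(\theta)\log(1/p(\theta))\le\sqrt{p(\theta)}\le\varepsilon/K$. Under the uniform prior, no hypotheses remain. ∎

## B. Proof of Proposition 2

All expectations are under the reference dynamics.

**The program has value at least $F^*/2$.** Run a policy attaining $F^*$. Let $c^*_\theta(t)$ be the increment at step $t$ of $\min\{1,\sum_{s\le t}h_\theta(x_s,\xi_s)\}$. After choosing $\xi_t$, tick with probability $\max_\theta c^*_\theta(t)$, using a fresh coin. The designs ignore the ticks. Set

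$$\mu(m,a)=\mathbb P(m_t=m,\,a_t=a),\qquad y_\theta(m,a)=\mathbb E\bigl[c^*_\theta(t);\,m_t=m,\,a_t=a,\,j_t<J\bigr].$$

Constraint (1) holds because $c_\theta^*\le h_\theta$, and (2) holds by the choice of tick probability. Constraint (3) holds because $\sum_tc^*_\theta(t)\le1$ and $A(m_0)$ is visited only by runs that visit $m_0$.

Given the trajectory, the expected number of ticks is $\sum_t\max_\theta c_\theta^*(t)\le\min\{K,T\}\le J/2$. The counter therefore stays below $J$ with conditional probability at least $1/2$, which proves the claim.

**Rounding loses a factor of at most $2k+4$.** Take any feasible $(\mu,y)$. By induction on time, $\hat\pi$ has occupation measure $\mu$. Fix $\theta$, and define the credits

$$c_t=\frac{y_\theta(m_t,a_t)}{\mu(m_t,a_t)},\qquad W=\sum_tc_t .$$

Then $c_t\le1$, $W\le S_\theta$ and $\mathbb EW=\sum_{m,a}y_\theta(m,a)$.

We claim that the expected remaining credit from any memory state of positive probability is at most $k+1$. No credit remains if the counter equals $J$, so suppose it equals $j<J$.

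By (2), the expected credit at each state is at most the probability of a tick. At most one tick occurs while the counter equals $j$, so this phase contributes at most one.

The later counter values below $J$ are covered by the intervals $[i,i^+)$ for $i=j+1,(j+1)^+,\dots$. There are at most $k$ of these, since $\operatorname{ord}(i)$ increases strictly. Suppose one of them is entered at $m_0$. By the Markov property and (3), its expected credit is

$$\frac1{\mu(m_0)}\sum_{m\in A(m_0)}\sum_ay_\theta(m,a)\le1,$$

whatever the earlier history. This proves the claim.

Consequently, $\mathbb EW^2\le2\,\mathbb E\sum_tc_t\sum_{s\ge t}c_s\le2(k+2)\,\mathbb EW$. Applying $\min\{1,u\}\ge u-u^2/4$ with $u=W/(k+2)$ gives

$$\mathbb E\min\{1,S_\theta\}\ge\frac{\mathbb EW}{k+2}-\frac{\mathbb EW^2}{4(k+2)^2}\ge\frac{\mathbb EW}{2k+4}.$$

Averaging over $\theta$ completes the proof. ∎

## C. Proofs of Theorem 3 and Corollaries 4 and 5

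**Theorem 3.** There are at most $(J+1)(T|\mathcal X|)^{kB+1}$ memory states, and the linear program has rational coefficients. This gives the running time.

Under the reference dynamics, an $N$-trajectory policy conditioned on its earlier trajectories acts as a single-trajectory policy that does not depend on $\theta$. Since $u\mapsto\min\{1,u\}$ is subadditive, its coverage is at most $NF^*$. Propositions 1(b), 2 and 1(a), in that order, give

$$\mathcal I_N^*-\varepsilon\le CN\log(K/\varepsilon)F^*\le CNk\log(K/\varepsilon)F(\hat\pi)\le CNk\log(K/\varepsilon)\,\mathcal I(\hat\pi).$$

For the uniform prior, the term $\varepsilon$ on the left is absent. Taking $B=\lceil\log K\rceil$ and $\varepsilon=1/K$ gives the second statement. ∎

**Corollary 4.** Let $G_i$ be the EIG of the first $i$ trajectories, and put $A=CN'k\log(K/\varepsilon)\ge1$. After trajectory $i$, append a fresh run of an optimal $N'$-trajectory policy. The combined data carry at least $\mathcal I_{N'}^*$ nats. The chain rule and Theorem 3, applied to the posterior, give

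$$\mathcal I^*_{N'}\le G_i+A\,(G_{i+1}-G_i)+\varepsilon .$$

Thus $\mathcal I^*_{N'}-\varepsilon-G_{i+1}\le(1-1/A)(\mathcal I^*_{N'}-\varepsilon-G_i)$. Iterating proves the claim when $\mathcal I^*_{N'}\ge\varepsilon$, and otherwise it is trivial. ∎

**Corollary 5.** For each $(x,\xi)$, fix a smallest closed $d$-ball of prior mass at least $5/8$, with any centre, and let $r^*$ be its radius. Such a ball exists by compactness of the simplex. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$, each of these balls contains a strict majority of the first sample. The sample median is then within $3r^*$ of the ball's centre.

In the proof of Lemma 9, the set $G$ meets this ball, and $r^*\le2\omega$. Hence $d(f^\circ,g)\le4r^*+2\omega\le10\omega$. Lemma 9 therefore holds for the true prior with constant $121$. Proposition 1(a) follows as before, with integrals in place of sums.

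Condition on the first sample, and let $\hat F$ be the coverage under the second. There are at most $(|\mathcal X||\Xi|)^T$ trajectories. With probability at least $1-\varepsilon/2$, the sample mean of $\min\{1,S_\theta\}$ is within $\varepsilon$ of its prior mean on all of them. Then $|\hat F-F|\le\varepsilon$ for every policy, and Proposition 2 gives

$$F^*\le(4k+8)\bigl(F(\hat\pi)+\varepsilon\bigr)+\varepsilon\le Ck\bigl(\mathcal I(\hat\pi)+\varepsilon\bigr).$$

Finally, by symmetry, $\mathcal L(\pi,L)$ is the mean EIG under the uniform prior on $L+1$ independent draws. Averaging Proposition 1(b) over these draws gives $\mathcal L(\pi,L)\le C\log(L+1)F(\pi)$. ∎

## D. Proof of Proposition 7

The size bounds were checked in Section 5.2, and the transition table can be written in time $K^{O(1)}$.

Suppose the formula is satisfiable. Use one satisfying assignment for all selections, and choose $\sigma'_e=-\sigma_e$ in every call. In an active call, the two children at occurrence $e^*$ have the same value and opposite signs, so exactly one of them is active. An active leaf is therefore reached with probability one, and the EIG is $\log K$.

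Now suppose the formula is far, and fix an $N$-trajectory policy. We run it in three auxiliary systems, in all of which every leaf returns.

- The *muted* system is otherwise identical to the real one.
- The *ideal* system gives each call an independent uniform secret, unrelated to its seed.
- The *fair* system draws only fair signs. Its history has a law $Q$ that does not depend on $\theta$.

All three follow the same deterministic schedule of $NT$ steps.

### D.1 Extinction in the Ideal System

**Lemma 10.** *For $1\le j\le D+1$, the expected number $n_j$ of active calls of depth $j$ in the ideal system satisfies*

$$n_j\le N\Bigl(\frac{D+D_0-j}{D+D_0-1}\Bigr)^3 .$$

*Proof.* Relative to $Q$ and independent uniform secrets, the ideal law has density

$$\prod_{\text{active non-leaf calls}}\bigl(1-\beta_j\,\sigma_{e^*}w(\alpha_{e^*})\bigr),\tag{5}$$

where each factor uses the depth, secret and signs of its own call.

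Fix a complete history and a call $c$. We average (5), multiplied by the indicator that $c$ is active, over the secrets. First average over the calls that are not strict ancestors of $c$, deepest first. When its turn comes, each such secret occurs only in its own factor, which has mean one.

What remains is a product of weights along the path from the root to $c$. The edge from a call of depth $j$ to its child with key $(e,\alpha,\sigma)$ has weight

$$\lambda_e\,\mathbb E_w\bigl[\mathbf 1\{w(\alpha)=\sigma\}\bigl(1-\beta_j\sigma_ew(\alpha_e)\bigr)\bigr].$$

For the two children at occurrence $e$, these weights are

$$\tfrac12\lambda_e(1-\beta_j)\qquad\text{and}\qquad\tfrac12\lambda_e\bigl(1-\beta_j\sigma_e\sigma'_e\mathbf 1\{\alpha_e=\alpha'_e\}\bigr).$$

The total weight leaving a call is therefore at most $1-\frac12\beta_j\sum_e\lambda_e\mathbf 1\{\alpha_e\ne\alpha'_e\}$.

The values selected in step 3 violate at least $\gamma_0n$ clauses. Each violated clause has an occurrence with $\alpha_e\ne\alpha_e'$. Since $\lambda_e\ge1/(6n)$, the total weight is at most

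$$1-\gamma\beta_j=1-\frac3{D+D_0-j}\le\Bigl(\frac{D+D_0-j-1}{D+D_0-j}\Bigr)^3 .$$

This holds for every history. Multiply over depths, sum over the $N$ roots, and average under $Q$. ∎

In particular,

$$\sum_{j\le D}\beta_j^2n_j\le\frac{9N}{\gamma^2D},\qquad\sum_{j\le D}n_j\le ND,\qquad n_{D+1}\le N\Bigl(\frac{D_0}{D}\Bigr)^3.\tag{6}$$

### D.2 Comparison with the Ideal System

Work in the muted system, with $\theta$ uniform. Let $\Lambda_t$ be the product of the factors in (5) whose signs have been drawn by step $t$. It is the likelihood ratio of the history, given $\theta$, with respect to $Q$.

Let the *view* $V_t$ consist of the history and the secrets already drawn for the active calls on the current stack. The view determines which calls on the stack are active.

Define $\tau$ to be the first step $t$ at which one of the following occurs, with $\tau=\infty$ if none does:

1. the likelihood ratio $\Lambda_t$ exceeds $K^{1/4}$;
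2. an active leaf is executed;
3. the seed of an active call is drawn and *rejected*.

Rejection is used only in the analysis, and is defined recursively in time. Suppose that in view $v$ at time $t$, the next step draws the seed of an active call. Put

$$g(\theta)=\mathbb P(\theta,\,V_t=v,\,\tau>t),\qquad\bar g=\sum_\theta g(\theta),\qquad g_{\nu,s}=\sum_{\theta:\,s_\nu(\theta)=s}g(\theta).$$

If the seed is $\nu$ and the secret is $s$, reject with probability $\bigl(1-\bar g/(|\mathcal S|g_{\nu,s})\bigr)_+$, using an independent coin.

**Lemma 11.** *For all $t$ and $v$, we have $\mathbb P(V_t=v,\tau>t)\le\mathbb P_{\mathrm{ideal}}(V_t=v)$. The probability of stopping by rejection is at most $14Nn^{-3}+NK^{-1/4}$.*

*Proof.* We prove the first claim by induction. Unless the next step draws the seed of an active call, the view evolves by the same kernel in both systems, and this kernel has no further dependence on $\theta$. Stopping only removes mass. At the seed of an active call, the mass of $(v,\nu,s)$ that survives is at most

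$$q^{-2}\min\{g_{\nu,s},\,\bar g/|\mathcal S|\}\le q^{-2}|\mathcal S|^{-1}\,\mathbb P_{\mathrm{ideal}}(V_t=v).$$

The right side is the ideal mass of $(v,\nu,s)$.

For the second claim, two distinct polynomials agree at $\nu_1$ with probability at most $8D/q$. If they disagree there, their secrets coincide with probability $1/|\mathcal S|$ over $\nu_2$. Hence

$$\mathbb E_\nu\sum_s\Bigl(g_{\nu,s}-\frac{\bar g}{|\mathcal S|}\Bigr)^2\le\frac{8D}q\,\bar g^2+\sum_\theta g(\theta)^2 .$$

Let $z$ be the history in $v$. On $\{\tau>t\}$ we have $\Lambda_t\le K^{1/4}$, so $g(\theta)\le K^{-3/4}Q(z)$. By Cauchy–Schwarz, the mass rejected at $v$ is at most

$$\mathbb E_\nu\sum_s\Bigl|g_{\nu,s}-\frac{\bar g}{|\mathcal S|}\Bigr|\le\bar g\sqrt{\frac{8D|\mathcal S|}{q}}+\sqrt{|\mathcal S|\,K^{-3/4}\,Q(z)\,\bar g}\,.$$

We sum this over all relevant $t$ and $v$. By the first claim and (6), the values $\bar g$ sum to at most $ND\le Nn$. Also $\sqrt{8D|\mathcal S|/q}\le14n^{-4}$. The first terms therefore total at most $14Nn^{-3}$.

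For fixed $t$, at most $|\mathcal S|^{D-1}$ relevant views share a history. By Cauchy–Schwarz and (4), the second terms total at most $NT\sqrt{|\mathcal S|^DK^{-3/4}}\le NK^{-1/4}$. ∎

### D.3 Bounding the Information

Let $\Lambda=\Lambda_{\tau\wedge NT}$ and $\kappa=\mathbb E\log\Lambda$. The process $1/\Lambda_t$ is a martingale, so $\mathbb E[1/\Lambda]=1$.

Each active call of depth $j\le D$ has exactly one biased sign, whose divergence from a fair sign is at most $\beta_j^2$. The view determines whether the next step draws such a sign. Lemma 11 and (6) thus give

$$\kappa\le\sum_{j\le D}\beta_j^2n_j\le CN/D .$$

We next bound the three causes of stopping. The variable $\log\Lambda+1/\Lambda-1$ is nonnegative and has mean $\kappa$, so the first cause has probability at most $\kappa/(\frac14\log K-1)$. By Lemma 11, the second has probability at most $n_{D+1}$. The same lemma bounds the third. Using $\log K\asymp D\log n$ and $\log n\le D\le n$, we obtain

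$$\mathbb P(\tau<\infty)\log K\le C\kappa+CN\bigl(D^{-3}+n^{-3}+K^{-1/4}\bigr)\log K\le CN/D .$$

Couple the real and muted systems so that they agree until an active leaf is executed. Let $Z$ be the real history, and put $R=(1-1/K)\,Q+\bar P/K$. Then $P_\theta\le K^2R$ everywhere, and $P_\theta(Z)=\Lambda\,Q(Z)$ on $\{\tau=\infty\}$. Since $\bar P$ minimizes the prior average of $\mathrm{KL}(P_\theta\|\cdot)$,

$$\mathcal I(\pi)\le\mathbb E\log\frac{P_\theta(Z)}{R(Z)}\le\mathbb E[\log\Lambda;\tau=\infty]+\frac2K+2\,\mathbb P(\tau<\infty)\log K .$$

Finally, $-\log\Lambda\le\log K+1/(K\Lambda)$ implies

$$\mathbb E[\log\Lambda;\tau=\infty]\le\kappa+\mathbb P(\tau<\infty)\log K+\frac1K .$$

Combining these bounds gives $\mathcal I(\pi)\le C_0N/D$. ∎

## E. Proof of Theorem 6

Given an instance of an NP problem, apply the PCP reduction and then Proposition 7. If the formula is far, the algorithm's EIG is at most $C_0N/D$. If it is satisfiable, the EIG is at least $(\log K-1)/\rho$. The latter is at least $3C_0N/D$ whenever

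$$N\rho\le\frac{D(\log K-1)}{3C_0}\asymp\frac{\log^2K}{\log n}.\tag{7}$$

We can estimate the algorithm's EIG by drawing $\theta$, simulating the algorithm, and computing $\log K$ minus the posterior entropy. This quantity lies in $[0,\log K]$. By Hoeffding's inequality, $n^{O(1)}$ repetitions distinguish the two cases whenever (7) holds. The total time is $\exp\{(D\log n)^{O(1)}\}$, with an exponent that depends only on the algorithm.

For part (a), take $D=\lceil n^\zeta\rceil$ with fixed $\zeta\in(0,1)$. Then $\log\log K\ge\zeta\log n$, so (7) holds for large $n$. Since $n$ is polynomial in the length of the original instance, a sufficiently small $\zeta$ gives any prescribed subexponential running time.

For part (b), we may assume $\delta\le1$, and we take $D=\lceil(\log n)^{2/\delta}\rceil$. Then $\log n\le(\log K)^{\delta/2}$, so (7) again holds for large $n$. The running time is now quasi-polynomial in $n$. ∎
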